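# Momentum Attains $\tilde O(T^{1/3})$ Total Regret in Linear Time and Memory in Markets with Stable Risk

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online portfolio optimization with $M$ assets, $T$ rounds and $\ell_1$ transaction costs, the known algorithms with $O(M)$ per-round complexity guarantee a total regret of order $\sqrt T$. The optimal order $T^{1/3}$ is reached by a second-order method that stores an $M\times M$ matrix. We show that momentum can replace this matrix in markets with *stable risk*. In these markets an adaptive adversary chooses the law of the bounded returns at every round. The returns must keep a fixed but unknown conditional second-moment matrix, and have sub-Gaussian tails relative to it.

Given the horizon and the tail constant, our algorithm uses $O(M)$ time per round and $O(M)$ memory. With high probability its total regret is $\tilde O((MT)^{1/3}+M)$, however ill-conditioned the matrix is. For any fixed positive transaction rate, no algorithm improves the exponent $1/3$ on these markets. A variant with the same complexity also guarantees $O(\sqrt{T\log M})$ on every bounded market. A second variant, slower by a factor $O(\log^2T)$, handles unknown changes of the matrix.

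**KEYWORDS:** Online Portfolio Optimization, Transaction Costs, Momentum

## 1 INTRODUCTION

An investor who follows the market quickly pays for frequent trades, and one who follows it slowly loses growth. Online Portfolio Optimization (OPO) measures both effects by the *total regret*: the log-wealth lost against the best Constant Rebalanced Portfolio (CRP), plus the transaction costs. An algorithm is also judged by the work it does in each round.

Vittori et al. [25] proposed Online Gradient Descent with Momentum (OGDM), which has $O(\sqrt T)$ total regret and $\Theta(M)$ per-round complexity. Momentum helps in their experiments, but their bound is smallest when the momentum is switched off. They also suggest studying markets that are neither fully adversarial nor fully stochastic. Meanwhile, a suitably regularized Online Newton Step (ONS) reaches the optimal order $T^{1/3}$, up to logarithms, with $\Theta(M^2)$ memory [22]. We ask whether momentum can give this second-order rate at a first-order price.

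The answer is positive when the adversary controls the direction of the market but not its risk. This division follows the classical observation that second moments of returns are much easier to estimate than means [17].

The reason is a match between two scales. An algorithm aiming at total regret $T^{1/3}$ can afford to update its portfolio once every $T^{1/3}$ rounds. It can also afford a regularization that reduces the condition number of its Newton system to $T^{2/3}$. Momentum solves such a system in about $\sqrt{T^{2/3}}=T^{1/3}$ iterations, so one iteration per round is enough. When risk is stable, each new return supplies the matrix-vector product for one iteration.

Assuming bounded price relatives throughout, we provide:

1. an algorithm with $O(M)$ time and memory whose total regret is $\tilde O((MT)^{1/3}+M)$ with high probability, under stable risk with a bounded tail constant (Theorem 1);
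2. variants that also keep the worst-case $\sqrt T$ rate and tolerate changes of the risk matrix (Theorem 2);
3. lower bounds showing that, under stable risk and positive costs, the exponent $1/3$ is optimal, while OGDM with fixed constants remains at $\sqrt T$ (Theorem 3).

## 2 RELATED WORKS

Universal portfolios [6] were extended to transaction costs in [5], against a comparator that also pays fees. Our cost model is that of [8, 25], and our trades have the form of Exponentiated Gradient (EG) [10] updates.

The closest result is by Simchowitz [22]. For exp-concave losses, he shows that regret plus movement is $\Omega(T^{1/3})$, and that a tuned ONS [1, 9] matches this order. Our general lower bound is a portfolio version of his. Recent portfolio algorithms with logarithmic regret still store at least $M^2$ numbers [14]. Sketched ONS [16] saves memory when the gradients are nearly low-rank. Blanchard's memory lower bounds for feasibility problems [4] suggest that linear memory requires some restriction on the market, although we do not prove this.

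Models between the stochastic and the adversarial one include i.i.d. inputs with adversarial labels [15] and the adaptive distributions of [20]. For fully i.i.d. least squares, averaged stochastic gradient descent already has fast rates [3]. To our knowledge, no earlier linear-memory method beats $\sqrt T$ under adversarial drift, uniformly over the covariance matrix.

Our algorithm borrows several ideas:

- computing Newton steps from sampled Hessian-vector products [2];
- Nesterov's momentum [18], and the discovery that it survives sampling noise in least squares [13];
- applying momentum only after a group of plain steps [26];
- transporting gradients with sampled Hessians [23], and error feedback [21].

The new part is the design and analysis that turn an accelerated solver of only constant accuracy into a regret and turnover guarantee on the simplex.

## 3 PROBLEM FORMULATION

At round $t\le T$ the investor chooses $x_t$ in the simplex $\Delta_{M-1}$, with $M\ge2$. The investor then observes the price relatives $r_t$ and incurs the loss $f_t(x_t)=-\log\langle r_t,x_t\rangle$.

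**Assumption 1.** All price relatives lie in a known interval $[\epsilon_l,\epsilon_u]$ with $\epsilon_l>0$.

Let $\rho=\epsilon_u/\epsilon_l$. Dividing all price relatives by $\epsilon_u$ does not change the regret, so we take $r_t\in[1/\rho,1]^M$. The constants $c,C$ and those hidden in $O(\cdot)$ may depend on $\rho$. The notation $\tilde O(\cdot)$ also hides powers of $\log(MT/\delta)$, where $\delta\in(0,1)$ is the failure probability.

**Total Regret.** For a transaction rate $\gamma\in[0,1]$, define as in [25]
$$R_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in\Delta_{M-1}}\sum_{t=1}^Tf_t(u),\qquad R_T^C=R_T+\gamma\sum_{t=1}^{T-1}\|x_{t+1}-x_t\|_1 .$$
This model charges changes of the target portfolio. It does not charge for undoing the drift of the weights caused by price movements.

**Stable Risk.** Let $\bar r_t$ be the average entry of $r_t$. Define the excess returns $a_t=r_t-\bar r_t\mathbf 1$ and the gradient $g_t=a_t/\langle r_t,x_t\rangle$. For $-1<y\le\rho-1$ we have $\log(1+y)\le y-y^2/(2\rho^2)$. Applying this to $y=\langle g_t,u-x_t\rangle$ gives
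$$f_t(x_t)-f_t(u)\le\langle g_t,u-x_t\rangle-\frac{\langle a_t,u-x_t\rangle^2}{2\rho^2}.\tag{1}$$
Write $\mathbb E_{t-1}$ for expectation given the history before round $t$.

**Assumption 2 (stable risk).** There are an unknown matrix $\Sigma$ and a known $\sigma\ge1$ such that, for all $t$ and all $v$ with $v^\top\Sigma v>0$,
$$\mathbb E_{t-1}[a_ta_t^\top]=\Sigma,\qquad \mathbb E_{t-1}\exp\Big(\frac{\langle a_t,v\rangle^2}{\sigma^2\,v^\top\Sigma v}\Big)\le2 .$$

Subject to these conditions, the adversary may choose any law at each round. For example, let $r_t$ be a fixed multiple of $\mathbf 1+\xi_tF\zeta_t$. Here $F$ is any matrix of factor loadings compatible with Assumption 1, and the $\zeta_t$ are independent and uniform on a centered cube. The sign $\xi_t\in\{\pm1\}$ is chosen by an adversary who sees $\zeta_t$, $x_t$ and the past. Then $\sigma=O(1)$, while the drift can be comparable to the volatility and can change at every round.

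**Norms.** Write $\Sigma=LL^\top$, where $L$ has full column rank $d$. The case $d=0$ is trivial. Almost surely $a_t=Lb_t$, with $\mathbb E_{t-1}[b_tb_t^\top]=I_d$. Define $\|v\|_\Sigma=\|L^\top v\|_2$ and, on the range of $\Sigma$, $\|Lw\|_*=\|w\|_2$. Since $\Sigma_{ii}\le1$,
$$\langle y,v\rangle\le\|y\|_*\|v\|_\Sigma,\qquad\|y\|_\infty\le\|y\|_*,\qquad\|\Sigma v\|_*=\|v\|_\Sigma\le\|v\|_1 .$$
These objects appear only in the analysis.

## 4 MOMENTUM FOR PORTFOLIO OPTIMIZATION

### 4.1 Streaming Newton with Momentum

Streaming Newton with Momentum (SNM) holds a portfolio $p_k$ during the $k$-th block of $2\tau$ rounds. Let $C_0$ be a sufficiently large absolute constant, and set
$$\Lambda=\Big\lceil\log\frac{4MT}{\delta}\Big\rceil,\qquad\chi=\lceil C_0\sigma^4\Lambda^3\rceil,\qquad\tau=\big\lceil18\chi M+7(\chi^2MT)^{1/3}\big\rceil,$$
$$\alpha=48\rho\tau,\qquad h_k=\frac{k\tau}{2\rho^2}.$$
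Let $J(p)=\operatorname{diag}(p)-pp^\top$, and let $\otimes$ denote the entrywise product. The algorithm keeps a *backlog* $s_k$, the part of the past gradients on which it has not yet acted.

**Algorithm 1: SNM**

1. Set $p_1=\mathbf 1/M$ and $s_1=0$.
2. For $k=1,2,\dots$, play $x_t=p_k$ for $2\tau$ rounds, accumulating $G_k=\sum_t g_t$. During the block:
   - *First half*, if $k\ge2$. Accumulate $\hat\Sigma_kD_{k-1}=\frac1\tau\sum_ta_t\langle a_t,D_{k-1}\rangle$, and then set
   $$s_k=s_{k-1}+G_{k-1}-z_{k-1}-h_{k-1}\hat\Sigma_kD_{k-1}.$$
   - *Second half.* Compute $z_k=\text{Solve}(s_k,p_k,h_k/\alpha)$.
   - *Trade.* Set $p_{k+1}\propto p_k\otimes\exp(z_k/\alpha)$ and $D_k=p_{k+1}-p_k$.

The routine Solve approximates the solution of the Newton system $(I+\kappa\Sigma J(p))z=s$. Its parameters are
$$\bar\kappa=M+\frac T\alpha,\qquad\mu=\frac M{4\bar\kappa},\qquad\beta=\frac{1-\sqrt\mu}{1+\sqrt\mu},\qquad n=\Big\lceil\frac4{\sqrt\mu}\Big\rceil .$$

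**Algorithm 2: Solve$(s,p,\kappa)$**

1. Set $y=z^{(0)}=0$.
2. For each epoch $j=1,\dots,n$:
   - In each of the next $m=\chi M$ rounds, take the plain step
   $$y\leftarrow y+\frac{s-y-\kappa\,a_t\langle a_t,J(p)y\rangle}{\chi\bar\kappa}.$$
   - Set $z^{(j)}=y$, and take the momentum step $y\leftarrow z^{(j)}+\beta(z^{(j)}-z^{(j-1)})$.
3. Return $z^{(n)}$.

The routine fits in half a block, because
$$mn\le9\chi\sqrt{M\bar\kappa}\le9\chi M+9\chi\sqrt{MT/\tau}\le\tau .$$
By induction, all the vectors $s_k,G_k,z_k$ lie in the range of $\Sigma$.

### 4.2 Regret Analysis

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, SNM satisfies*
$$R_T=O(\tau\Lambda)\qquad\text{and}\qquad\sum_{t<T}\|x_{t+1}-x_t\|_1=O\big(1+\sqrt{T/\tau}\big).$$
*Consequently, for all $\gamma\in[0,1]$ simultaneously,*
$$R_T^C=O\big(\sigma^{8/3}\Lambda^3(MT)^{1/3}+\sigma^4\Lambda^4M\big).\tag{2}$$

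We use two standard tools, whose constants are absolute. First, let $v,v'$ be determined before round $t$. The sub-Gaussian condition gives [24, §§2.5, 2.7]
$$\big(\mathbb E_{t-1}|\langle b_t,v\rangle|^q\big)^{1/q}\le C\sigma\sqrt q\,\|v\|_2\qquad(q\ge2),\tag{3}$$
$$\mathbb E_{t-1}e^{\nu(\langle b_t,v\rangle\langle b_t,v'\rangle-\langle v,v'\rangle)}\le e^{C\nu^2\sigma^4\|v\|_2^2\|v'\|_2^2}\qquad\big(|\nu|\,\|v\|_2\|v'\|_2\le c/\sigma^2\big).\tag{4}$$
Second, write $\|X\|_{L^q}=(\mathbb E\|X\|_2^q)^{1/q}$. Vector-valued martingale differences $X_i$ satisfy [12, 19]
$$\Big\|\sum_iX_i\Big\|_{L^q}^2\le(q-1)\sum_i\|X_i\|_{L^q}^2\qquad(q\ge2).\tag{5}$$

**Lemma 1.** *Let $0<\kappa\le T/\alpha$, and let $s$ be in the range of $\Sigma$. Given the history at the time of the call, with probability at least $1-e^{-\Lambda}$ the output $z$ of Solve satisfies*
$$\|s-(I+\kappa\Sigma J(p))z\|_*\le\|s\|_*/8 .$$

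*Proof.* Identify each vector $Lw$ with $w$. The map $I+\kappa\Sigma J(p)$ becomes $I+\kappa H$, where $H=L^\top J(p)L\succeq0$ and $\operatorname{tr}H\le\sum_ip_i\Sigma_{ii}\le1$. Put $A=(I+\kappa H)/\bar\kappa$ and $\eta=1/\chi$. The eigenvalues of $A$ are at least $1/\bar\kappa$, and $\operatorname{tr}A\le1$.

Consider the residual $e=Ay-s/\bar\kappa$, whose initial value is $e_0=-s/\bar\kappa$. A plain step acts as
$$e\leftarrow(I-\eta A)e-\eta A(b_tb_t^\top-I)v_t,\qquad v_t=\frac\kappa{\bar\kappa}Hy .\tag{6}$$
Here $\|v_t\|_2\le\|Ay\|_2\le\|e\|_2+\|e_0\|_2$. The momentum step acts on $e$ as it does on $y$. By linearity, the residual at any stage is
$$e=Pe_0-\sum_i\Phi_i(b_ib_i^\top-I)v_i ,\tag{7}$$
where $i$ ranges over the plain steps already taken. The matrices $P,\Phi_i$ are polynomials in $A$ that depend on the stage. We bound them one eigenvalue at a time.

*The scalar recursion.* Fix an eigenvalue $\lambda$ of $A$, and let $\omega=(1-\eta\lambda)^m$. Since $m\eta=M$,
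$$1-\omega\ge\tfrac12\min\{1,M\lambda\}\ge2\mu .\tag{8}$$
Without noise, the residuals at the ends of the epochs obey
$$Z_{j+1}=\omega\big((1+\beta)Z_j-\beta Z_{j-1}\big).$$
The characteristic roots are $\sqrt{\omega\beta}\,e^{\pm\mathrm i\varphi}$, where $\cos^2\varphi=\omega/(1-\mu)$. By (8),
$$\sin^2\varphi\ge(1-\omega)/2\ge\mu .$$

*The initial residual.* The solution with $Z_0=1$ and $Z_1=\omega$ is
$$Z_j=(\omega\beta)^{j/2}\big(\cos j\varphi+\sqrt\mu\cot\varphi\,\sin j\varphi\big).$$
Thus $|Z_j|\le\sqrt2\,\beta^{j/2}$. A momentum step produces a value of size at most $3\sqrt2$, and noise-free plain steps are contractions. Hence $\|P\|_{\rm op}\le5$ at every stage. At the output, $\|P\|_{\rm op}\le\sqrt2e^{-n\sqrt\mu}\le1/16$.

*The noise.* The solution with $q_0=0$ and $q_1=1$ is
$$q_l=(\omega\beta)^{(l-1)/2}\,\frac{\sin l\varphi}{\sin\varphi},\qquad\text{so}\qquad\sum_lq_l^2\le\frac2{(1-\omega)^2}.$$
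Consider a unit impulse added to the residual. If it is observed $i$ plain steps later in the same epoch, its size is $(1-\eta\lambda)^i$. If it is added $i$ steps before the end of an epoch and observed $l\ge1$ epochs later, its size is at most $(1-\eta\lambda)^i(2|q_l|+|q_{l-1}|)$.

We have $\sum_{i=0}^{m-1}(1-\eta\lambda)^{2i}\le(1-\omega)/(\eta\lambda)$. Including the factor $\eta\lambda$ from (6) and using (8), at any stage
$$\sum_i\Phi_i(\lambda)^2\le(\eta\lambda)^2\,\frac{1-\omega}{\eta\lambda}\Big(1+\frac{18}{(1-\omega)^2}\Big)\le\frac{19\eta\lambda}{1-\omega}\le38\eta\Big(\lambda+\frac1M\Big).$$
Summing over the eigenvalues gives $\sum_i\|\Phi_i\|_F^2\le76\eta$.

*Closing the estimate.* By (3) and Minkowski's inequality, the conditional $L^{2\Lambda}$ norm of $\Phi_ib_i$ is at most $C\sigma\sqrt\Lambda\|\Phi_i\|_F$. Cauchy–Schwarz and (3) then give
$$\|\Phi_i(b_ib_i^\top-I)v_i\|_{L^\Lambda}\le C\sigma^2\Lambda\|\Phi_i\|_F\|v_i\|_{L^\Lambda}.$$
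For a fixed stage, these terms are martingale differences. By (5), the sum in (7) has $L^\Lambda$ norm at most
$$C\sqrt{\sigma^4\Lambda^3\eta}\;\max_i\|v_i\|_{L^\Lambda}.$$

We claim that this norm is at most $\|e_0\|_2/50$ at every stage. If the claim holds at all earlier stages, then $\|v_i\|_{L^\Lambda}\le7\|e_0\|_2$. The claim then holds at the present stage, provided $C_0$ is large enough.

By Markov's inequality, with probability at least $1-e^{-\Lambda}$ the sum in (7) has norm at most $\|e_0\|_2/16$ at the output. Adding $\|Pe_0\|_2\le\|e_0\|_2/16$ proves the lemma. ∎

**Lemma 2.** *Let $\|z\|_\infty\le\alpha/2$, let $p'\propto p\otimes e^{z/\alpha}$, and put $V=z^\top J(p)z/\alpha^2$. Then*
$$\|p'-p-J(p)z/\alpha\|_1\le2V,\qquad\|p'-p\|_1\le3\sqrt V,$$
*and, for every portfolio $u$,*
$$\langle z,u-p\rangle\le\alpha\big(\mathrm{KL}(u\|p)-\mathrm{KL}(u\|p')+V\big).$$

*Proof.* Put $y=(z-\langle p,z\rangle\mathbf 1)/\alpha$. Then $\|y\|_\infty\le1$, $J(p)z/\alpha=p\otimes y$, and $V=\sum_ip_iy_i^2\le1$. The normalizer $Z=\sum_ip_ie^{y_i}$ lies in $[1,1+V]$. We have
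$$p'-p-p\otimes y=p\otimes(e^y-\mathbf 1-y)-(1-1/Z)\,p\otimes e^y,$$
and each of the two terms has $\ell_1$ norm $Z-1\le V$. This proves the first claim. The second follows from $\|p\otimes y\|_1\le\sqrt V$. The third follows from $\mathrm{KL}(u\|p)-\mathrm{KL}(u\|p')=\langle u,y\rangle-\log Z$. ∎

**Proof of Theorem 1.** Let $K=\lfloor T/(2\tau)\rfloor-1$. The rounds after block $K$ contribute $O(\tau)$ regret, and the trades after $D_K$ contribute at most $2$ to the turnover. The same bounds cover the whole horizon if $K<1$, so assume $K\ge1$.

Define the sampling error
$$n_k=h_k(\hat\Sigma_{k+1}-\Sigma)D_k .$$
Let $\mathcal N$ be the set of portfolios whose entries are multiples of $1/(MT)$. Then $|\mathcal N|\le(MT+1)^M$, and every portfolio is within $\ell_1$ distance $1/T$ of $\mathcal N$. Each $f_t$ is $\rho$-Lipschitz, so restricting the comparator to $\mathcal N$ changes the regret by at most $\rho$.

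*Step 1: three events.*

**(E1)** In each half of the first $K+1$ blocks, $\|\frac1\tau\sum_tb_tb_t^\top-I\|_{\rm op}\le1/5$.

For a fixed unit vector, (4) and Chernoff's method bound the probability of a deviation above $1/10$ by $2e^{-c\tau/\sigma^4}$. The operator norm is at most twice the largest deviation on a $1/4$-net of the sphere, which has at most $9^d$ points. Since $\tau\ge C_0\sigma^4\Lambda^3M$, each half-block fails with probability at most $e^{-\Lambda}$.

**(E2)** The conclusion of Lemma 1 holds in blocks $1,\dots,K$.

The lemma applies because $h_k\le T$.

**(E3)** Let $I_k$ be the indicator of $h_k\|D_k\|_\Sigma\le8\rho\tau$. For every $u\in\mathcal N$,
$$\sum_{k\le K}I_k\langle n_k,u-p_k\rangle\le\frac{h_1}2\sum_{k\le K}\|u-p_k\|_\Sigma^2+C\sigma^4M\Lambda .\tag{9}$$

To see this, write the $k$-th term on the left as a sum of $\langle b_t,v\rangle\langle b_t,v'\rangle-\langle v,v'\rangle$ over the first half of block $k+1$, with
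$$v=I_k(h_k/\tau)L^\top D_k,\qquad v'=L^\top(u-p_k).$$
Both vectors are known before that block, and $\|v\|_2\le8\rho$, $\|v'\|_2\le2$. Take $\nu=c/\sigma^4$ with $c$ small. By (4), each summand has conditional moment generating function at most $\exp(\nu h_1\|v'\|_2^2/(2\tau))$ at $\nu$. Markov's inequality for the resulting exponential supermartingale, and a union bound over $\mathcal N$, give (9) with probability at least $1-\delta/2$.

The total failure probability is at most $2Te^{-\Lambda}+\delta/2\le\delta$. From now on, assume that all three events hold.

*Step 2: the backlog stays small.* We prove by induction that
$$\|s_k\|_*\le6\rho\tau=\alpha/8\qquad(k\le K+1).\tag{10}$$
Each $g_t$ equals $a_t$ times a scalar in $[1,\rho]$. Hence Cauchy–Schwarz and (E1) give $\|G_k\|_*\le3\rho\tau$.

Suppose that (10) holds for some $k\le K$. Write $S=\|s_k\|_*$, $J=J(p_k)$, $\kappa=h_k/\alpha$ and $B=I+\kappa\Sigma J$. By (E2), $\|Bz_k\|_*\le9S/8$. In the coordinates of Lemma 1, $B=I+\kappa H$ with $H\succeq0$. For $x\ge0$ we have $1\le1+x$, $x\le1+x$ and $4x\le(1+x)^2$. Applied to the eigenvalues of $\kappa H$, these give
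$$\|z_k\|_*\le\tfrac98S,\qquad\kappa\|Jz_k\|_\Sigma\le\tfrac98S,\qquad V_k:=\frac{z_k^\top Jz_k}{\alpha^2}\le\frac{S^2}{2\alpha h_k}.\tag{11}$$

In particular $\|z_k\|_\infty\le\alpha/2$, so Lemma 2 applies. The remainder $\varepsilon_k=D_k-Jz_k/\alpha$ satisfies
$$h_k\|\varepsilon_k\|_\Sigma\le2h_kV_k\le S^2/\alpha\le S/8 .$$
It follows that
$$h_k\|D_k\|_\Sigma\le\tfrac54S\le8\rho\tau .\tag{12}$$
Thus $I_k=1$, and (E1) gives $\|n_k\|_*\le S/4$. The backlog update can be written as
$$s_{k+1}=G_k+(s_k-Bz_k)-h_k\Sigma\varepsilon_k-n_k .$$
Therefore $\|s_{k+1}\|_*\le3\rho\tau+S/2\le6\rho\tau$, which completes the induction.

*Step 3: regret on the wealth.* Fix $u\in\mathcal N$, and let $Q=\sum_{k\le K}\|u-p_k\|_\Sigma^2$. By (1) and (E1), the regret against $u$ in the first $K$ blocks is at most
$$\sum_{k\le K}\langle G_k,u-p_k\rangle-h_1Q .\tag{13}$$
The backlog update gives the exact decomposition
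$$G_k=(s_{k+1}-s_k)+z_k+h_k\Sigma D_k+n_k .$$
We bound the four contributions, using $\sum_{k\le K}\tau^2/h_k=O(\tau\Lambda)$.

Summation by parts, (10) and (12) give
$$\sum_k\langle s_{k+1}-s_k,u-p_k\rangle=\langle s_{K+1},u-p_K\rangle+\sum_{k<K}\langle s_{k+1},D_k\rangle=O(\tau\Lambda).$$

Lemma 2 and (11) give
$$\sum_k\langle z_k,u-p_k\rangle\le\alpha\log M+\alpha\sum_kV_k=O(\tau\Lambda).$$

Since $h_k-h_{k-1}=h_1$, telescoping and (12) give
$$\sum_kh_k\langle\Sigma D_k,u-p_k\rangle=\sum_k\frac{h_k}2\big(\|u-p_k\|_\Sigma^2-\|u-p_{k+1}\|_\Sigma^2+\|D_k\|_\Sigma^2\big)\le\frac{h_1}2Q+O(\tau\Lambda).$$

Finally, every $I_k$ equals $1$ and $\sigma^4M\le\tau$. So (9) bounds the contribution of the $n_k$ by $\frac{h_1}2Q+O(\tau\Lambda)$.

The terms in $Q$ cancel in (13), and $R_T=O(\tau\Lambda)$ follows.

*Step 4: turnover.* By Lemma 2 and (11),
$$\sum_{k\le K}\|D_k\|_1\le3\sum_{k\le K}\sqrt{V_k}=O\Big(\sum_{k\le K}k^{-1/2}\Big)=O\big(\sqrt{T/\tau}\big).$$
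This is $O(\tau)$ because $\tau^3\ge T$. Substituting the value of $\tau$ gives (2). ∎

### 4.3 Arbitrary Markets and Changing Risk

Suppose that the tail condition of Assumption 2 holds at each round with $\Sigma_t=\mathbb E_{t-1}[a_ta_t^\top]$ in place of $\Sigma$. We call the maximal intervals on which $\Sigma_t$ is constant *regimes*. Their number $N$ and their endpoints are unknown, and may be chosen adaptively.

**Theorem 2.** *Let Assumption 1 hold, let $T\ge2$, and let $\gamma\in[0,1]$.*

*(a) There is an algorithm with $O(M)$ time per round and memory that has $R_T^C=O(\sqrt{T\log M})$ on every sequence. If Assumption 2 also holds, it satisfies (2) with probability at least $1-\delta$.*

*(b) There is an algorithm with $O(M\log^2T)$ time per round and memory that has the same worst-case guarantee. In the regime model, with probability at least $1-\delta$, its total regret against the best choice of a separate CRP in each regime is*
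$$\tilde O\big(\sigma^{8/3}(MN^2T)^{1/3}+\sigma^4MN\big).$$

We combine strategies by Fixed Share [11] with a small learning rate. The curvature of the logarithm pays for most of the extra trading.

Given strategies $x_t^1,\dots,x_t^Q$ with $Q\ge2$, and $\nu\in\{1,2\}$, define
$$\ell_t^j=f_t(x_t^j)+2\nu\|x_{t+1}^j-x_t^j\|_1 .$$
Starting from uniform weights, play $x_t=\sum_jw_t^jx_t^j$ and update
$$\tilde w_t^j\propto w_t^je^{-\zeta\ell_t^j},\qquad w_{t+1}^j=(1-1/T)\tilde w_t^j+1/(QT).$$

**Lemma 3.** *There is $\zeta_0\in(0,1]$, depending only on $\rho$, such that for $\zeta\le\zeta_0$ and every sequence $j_1,\dots,j_T$ with $S$ switches,*
$$\sum_t\big(f_t(x_t)+\nu\|x_{t+1}-x_t\|_1\big)\le\sum_t\ell_t^{j_t}+O\Big(\frac{(S+1)\log(QT)}\zeta+\zeta^2T\Big).$$

*Proof.* Fix $t$, and take expectations over $j\sim w_t$. Let $F=f_t(x_t^j)$, $Y=\|x_{t+1}^j-x_t^j\|_1\le2$ and $\ell=F+2\nu Y$. Put $m_t=-\zeta^{-1}\log\mathbb Ee^{-\zeta\ell}$.

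The range of $F$ has length at most $\log\rho$. For small $\zeta$, Taylor expansion gives
$$f_t(x_t)=-\log\mathbb Ee^{-F}\le\mathbb EF-c\operatorname{Var}F,$$
$$m_t\ge\mathbb E\ell-\zeta\operatorname{Var}\ell\ge\mathbb EF+2\nu\mathbb EY-C\zeta(\operatorname{Var}F+\mathbb EY),$$
$$\|\tilde w_t-w_t\|_1\le C\zeta\,\mathbb E|\ell-\mathbb E\ell|\le C\zeta\big(\sqrt{\operatorname{Var}F}+\mathbb EY\big).$$
Also $\|x_{t+1}-x_t\|_1\le\mathbb EY+\|\tilde w_t-w_t\|_1+2/T$. For $\zeta\le\zeta_0$, these inequalities combine to give
$$f_t(x_t)+\nu\|x_{t+1}-x_t\|_1-m_t\le-\frac c2\operatorname{Var}F+C\zeta\sqrt{\operatorname{Var}F}+\frac4T\le C'\zeta^2+\frac4T .$$

Next, $m_t-\ell_t^j=\zeta^{-1}\log(\tilde w_t^j/w_t^j)$. We have $w_{t+1}^j\ge(1-1/T)\tilde w_t^j$ and $w_t^j\ge1/(QT)$. Telescoping along $j_1,\dots,j_T$ therefore gives
$$\sum_t(m_t-\ell_t^{j_t})\le\frac{(S+1)\log(QT)+1}{\zeta}.$$
Summing the per-round inequality completes the proof. ∎

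**Proof of Theorem 2.** EG with rate $\sqrt{\log M/T}$ has regret $O(\sqrt{T\log M})$ on every sequence [10]. Each of its trades has $\ell_1$ norm at most a constant times this rate, so its turnover is also $O(\sqrt{T\log M})$.

(a) Combine EG and SNM using $\nu=1$ and $\zeta=\zeta_0T^{-1/3}$. By Lemma 3 with $S=0$, the overhead against either is $O(T^{1/3}\log T)$. Both stated bounds absorb it.

(b) We use dyadic restarts, as in [7]. For each $0\le i\le\log_2T$, one strategy restarts SNM on every dyadic interval of length $2^i$. Each run uses horizon $2^i$ and failure probability $\delta/(2T)$.

Fix such an interval, starting at round $s$, and condition on the history before $s$. From the first round with $\Sigma_t\ne\Sigma_s$, replace the market by independent draws from the conditional law of $r_s$. The modified market satisfies Assumption 2. It agrees with the true market on the interval whenever the interval lies within one regime. By a union bound over at most $2T$ intervals, with probability at least $1-\delta$ the bounds of Theorem 1 hold on every dyadic interval contained in a regime.

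The regimes can be partitioned into $O(N\log T)$ dyadic intervals, and each restart adds $O(1)$ turnover. By concavity of the cube root, following the appropriate strategy on each interval attains the claimed bound.

Now combine these strategies using $\nu=2$, once for each rate $\zeta_02^{-i}$ with $0\le i\le\lceil\log_2T\rceil$. One rate is within a factor of two of $\zeta_0(N/T)^{1/3}$. Its overhead in Lemma 3 is $\tilde O((N^2T)^{1/3})$. Finally, combine these mixtures with EG as in (a). There are $O(\log T)$ mixtures of $O(\log T)$ strategies each, which gives the stated complexity. ∎

### 4.4 Discussion on the Per-round Computational Complexity

SNM never forms a matrix. Both $J(p)y=p\otimes y-p\langle p,y\rangle$ and $a_t\langle a_t,v\rangle$ take $O(M)$ operations, and only a constant number of vectors is stored. The algorithm is deterministic and needs no projection. As usual in OPO, we count real numbers and operations on them.

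**Table 1:** Total regret as a function of $T$, for fixed $M,\sigma,\rho$ and $\gamma>0$.

| | OGDM [25] | Tuned ONS [22] | Theorem 2(a) |
|---|---|---|---|
| Stable risk | $\Theta(\sqrt T)$ | $\tilde O(T^{1/3})$ | $\tilde O(T^{1/3})$ |
| Arbitrary market | $O(\sqrt T)$ | $\tilde O(T^{1/3})$ | $O(\sqrt T)$ |
| Memory | $\Theta(M)$ | $\Theta(M^2)$ | $\Theta(M)$ |
| Time per round | $\Theta(M)$ | at least $M^2$ | $\Theta(M)$ |

The role of momentum can be read off the parameters. The regret is of order $\alpha+\tau$, and the Newton system has condition number at most about $T/\alpha$. Plain gradient steps would need $\tau\approx T/\alpha$ rounds, and the same design would give $\sqrt T$. Momentum needs $\tau\approx\sqrt{MT/\alpha}$ rounds, which gives $(MT)^{1/3}$.

### 4.5 Discussion on the Total Regret Bounds

**Theorem 3.** *Fix $\rho>1$ and $\gamma\in(0,1]$. For all sufficiently large $T$, the following hold on markets satisfying Assumptions 1 and 2 with $\sigma=2$.*

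*(a) For every $M\ge2$, there is a market on which every algorithm has $\mathbb ER_T^C\ge(\gamma^2T)^{1/3}/7$, whatever its time and memory.*

*(b) Let $M=2$, and fix $K_\eta>0$ and $K_\lambda\ge0$ independently of $T$. There is a market on which OGDM, with $\eta_t=K_\eta/\sqrt t$ and $\lambda_t=K_\lambda/t$, has $R_T=\Omega(\sqrt T)$.*

*Proof.* Split the assets into two nonempty groups, with price relatives $1+\varepsilon\xi_t$ and $1-\varepsilon\xi_t$ up to a common scaling, where $\xi_t\in\{\pm1\}$. The matrix $a_ta_t^\top$ is constant. Thus both assumptions hold with $\sigma=2$ when $\varepsilon$ is small.

(a) Let $Y=(\gamma^2T)^{1/3}$, $n=\lceil4Y\rceil$ and $\varepsilon=\gamma/n$. Keep $\xi_t$ constant on consecutive groups of $n$ rounds, drawing an independent uniform sign for each group.

Let $e_t$ be the investor's weight on the first group of assets minus the weight on the second. The log-return at round $t$ is at most $\varepsilon\xi_te_t$. The value of $e_t$ at the start of a group of rounds is independent of that group's sign. Later changes of $e_t$ within the group gain at most $\varepsilon n=\gamma$ per unit and cost at least $\gamma$ per unit. So the expected log-wealth net of costs is at most zero.

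The best asset earns at least $\varepsilon|\sum_t\xi_t|-\varepsilon^2T$. By Khintchine's inequality, $\mathbb E|\sum_t\xi_t|\ge\sqrt{nT}/2$. Since $4Y\le n\le5Y$ for large $T$,
$$\mathbb ER_T^C\ge\frac{\gamma\sqrt T}{2\sqrt n}-\frac{\gamma^2T}{n^2}\ge\frac Y{\sqrt{20}}-\frac Y{16}\ge\frac Y7 .$$

(b) Take $\xi_t=1$ for all $t$. OGDM starts from $x_0=x_1=\mathbf 1/2$, and obtains $x_{t+1}$ by projecting
$$x_t+\eta_t\frac{r_t}{\langle r_t,x_t\rangle}-\frac{\lambda_t}2(x_t-x_{t-1})$$
onto the simplex. This projection is nonexpansive and ignores multiples of $\mathbf 1$. Therefore
$$\|x_{t+1}-x_t\|_2\le\frac{3K_\eta\varepsilon}{\sqrt t}+\frac{K_\lambda}{2t}\|x_t-x_{t-1}\|_2 .$$
Unrolling this recursion bounds the total movement by $6K_\eta e^{K_\lambda/2}\varepsilon\sqrt T$. Choose $\varepsilon$ to make this equal to $1/4$. The weight of the first asset then never exceeds $3/4$, and
$$R_T\ge T\log\frac{1+\varepsilon}{1+\varepsilon/2}\ge\frac{\varepsilon T}4=\Omega(\sqrt T).\qquad\blacksquare$$

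Theorems 1 and 3 show that $T^{1/3}$ is the minimax order under stable risk, up to logarithms, and that linear time and memory suffice to attain it. Up to logarithms and powers of $\sigma$, bound (2) improves on $\sqrt T$ once $T\gg M^2$.

The bound is uniform over $\Sigma$. If the nonzero eigenvalues of $\Sigma$ are known to be large, simpler methods can exploit strong convexity and do better. Part (a) also shows that the logarithmic guarantee of [5] cannot be a bound on $R_T^C$, whose comparator pays no fees.

## 5 CONCLUSIONS

When the second moments of the returns are stable and the tails are sub-Gaussian, momentum lowers the total regret at linear cost from $\sqrt T$ to the optimal order $T^{1/3}$, up to logarithms, even under adversarial drift. The worst-case $\sqrt T$ guarantee can be kept at the same complexity.

We do not prove the $T^{1/3}$ rate at linear cost for arbitrary markets, and we do not claim that the dependence on $M$, $\sigma$ or $\gamma$ is optimal. The constants are conservative, and we report no experiments. Natural next steps are to remove the tail condition, to allow the risk matrix to drift continuously, and to charge the rebalancing caused by price movements.
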